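\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\kh}{\widehat{k}}

\title{A Short Proof of a Corrected Kernel Error Bound for Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krishnan, Bruna and Fergus gave an error bound for a blur kernel estimated by ridge regression from an image that is accurate near a set $\Omega$ and is set to zero outside it. We show that the bound is false as printed: the error can be arbitrarily large while every quantity in the bound stays fixed. We then prove a corrected bound from one scalar identity and the Cauchy--Schwarz inequality, with no matrix inverse or series expansion. It assumes the original non-degeneracy condition and a small image error, and it allows any ridge weight and any noise level. It yields the announced rates for the original estimator when the sharp image vanishes on a collar around $\Omega$, provided that the noise is measured within one kernel radius of $\Omega$. It yields them without these two provisos when the residual is masked instead of the image. The constants are explicit. They depend on the kernel size and, in the ridge term, on the non-degeneracy constant. Examples show that neither these dependences nor the smallness assumption can be omitted.
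\end{abstract}

\section{Introduction}

In blind deconvolution one observes
\begin{equation}
y = x_0 \star k_0 + n , \label{eqn:model}
\end{equation}
and the sharp image $x_0$, the kernel $k_0$ and the noise $n$ are all unknown. Methods such as those of Cho and Lee \cite{Cho09} and Xu and Jia \cite{Xu10} keep only the salient gradients of a current image estimate, and fit the kernel to them by ridge regression. To explain why this works, Krishnan et al.\ \cite[Proposition 3.1]{KBF} bound the kernel error in terms of the image error near the retained pixels. Their argument solves the normal equations and expands the inverse of a perturbed Gram matrix. It is the only earlier argument for that proposition known to us.

The purpose of this paper is to give a simpler proof. We do not prove the proposition exactly as printed, because in that form it is false (Proposition \ref{prop:false}). We prove instead a single inequality, valid when the image error is small (Proposition \ref{prop:main}). It repairs the statement in two ways (Corollary \ref{cor:rates}): one keeps the estimator and enlarges the sets on which errors are measured, and the other keeps those sets and moves the mask to the residual. The proof differentiates the cost once, along the line joining the true kernel to its estimate.

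The ingredients are classical. Testing an optimality condition against the error is the energy argument behind the lemmas of C\'ea and Strang; see Ciarlet \cite{Ciarlet}. General perturbation bounds for least squares are due to Wedin \cite{Wedin} and, under equality constraints, to Eld\'en \cite{Elden}. Treating the image error as extra noise appears in Shan et al.\ \cite{Shan08} and in Si-Yao et al.\ \cite[Section 2.4]{SiYao}, who express the error of an unregularized kernel estimate through a pseudo-inverse. Liu et al.\ \cite{Liu} analyze a different kernel estimator using Young's inequality and the least singular value of a convolution operator, two tools that we also use. Masked data terms appear in Joshi et al.\ \cite{Joshi} and in Almeida and Figueiredo \cite{Almeida}. Our proofs do not rely on any result of these papers.

{\it Notations:} Signals are finitely supported real functions on $\mathbb{Z}^d$, and $e_i$ is the unit impulse at $i$. A \emph{kernel} is a signal supported in $K=\{i : |i|\le S\}$, where $|\cdot|$ is any norm, and we assume that $K$ has $m>1$ points. We write $V$ for the space of kernels with sum zero, and $u$ for the kernel equal to $1/m$ on $K$; note that $u\perp V$. For a set $W$, we put $W_S=W+K$ and $W_{SS}=W+K+K$. The Euclidean norm is $\|\cdot\|$, and a subscript $W$ restricts a norm or an inner product to $W$. Since $f\star k=\sum_{i\in K}k(i)f(\cdot-i)$, the triangle and Cauchy--Schwarz inequalities give, for every signal $f$ and kernel $k$,
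\begin{equation}
\|f\star k\|_W\le \|f\|_{W_S}\,\|k\|_1 , \qquad \|k\|_1\le\sqrt m\,\|k\| . \label{eqn:young}
\end{equation}

\section{The Original Bound}

\subsection{Statement}
Throughout, $y$ is given by (\ref{eqn:model}), $k_0$ is a kernel with sum $1$, and $\lambda\ge0$. For a finite set $\Omega$ and an approximation $x$ of $x_0$, define
\[
\epsilon=\|x-x_0\|_{\Omega_S},\qquad \gamma=\|x_0\|_{\Omega_S},\qquad
\delta=\min_{g\in V,\ \|g\|=1}\|x_0\star g\|_\Omega^2 .
\]
Thus $\delta$ is the squared least singular value, on $V$, of the matrix of patches of $x_0$ centered in $\Omega$; it is written $\lambda_{\min}^2(A)$ in \cite{KBF}. Let $\tilde x$ equal $x$ on $\Omega$ and $0$ elsewhere, and let
\begin{equation}
\kh=\arg\min_{k\in k_0+V}\ \|y-\tilde x\star k\|^2+\lambda\|k\|^2 . \label{eqn:masked}
\end{equation}
Here $k_0+V$ is simply the set of kernels with sum $1$. Proposition 3.1 of \cite{KBF} asserts that if $\delta>0$, then
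\begin{equation}
\begin{gathered}
\|\kh-k_0\|\le C\|k_0\|+c,\\
C=O\big(\max(\epsilon\gamma\delta^{-1},\lambda)\big),\qquad c=O\big(\|n\|_\Omega\,\gamma\delta^{-1}\big).
\end{gathered}\label{eqn:claim}
\end{equation}

\subsection{A Counterexample}
Take $d=S=1$, $\Omega=K=\{-1,0,1\}$, $n=0$, $\lambda=0$, and
\[
k_0=(\tfrac13,\tfrac13,\tfrac13),\qquad x=e_0+e_1,\qquad x_0=e_0+e_1+t\,e_3 .
\]
Then $\epsilon=0$ and $\delta>0$, so (\ref{eqn:claim}) predicts $\kh=k_0$ whatever the implied constants are. But the cost of $k_0+(a,-a-b,b)$ is $2a^2+2b^2-2tb/3$ plus a constant, so $\kh-k_0=(0,-t/6,t/6)$. The next proposition, proved in Appendix \ref{app:false}, extends this to all parameters.

\begin{proposition}\label{prop:false}
Fix any $d$, any $K$ as above and any $\lambda\ge0$. There are $\Omega$, $x$ and $k_0$ for which the error of (\ref{eqn:masked}) is unbounded, while $\epsilon=0$ and $\gamma$ and $\delta>0$ stay fixed, in each of the following situations:
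\begin{enumerate}
\item[(i)] $n=0$, and $x_0$ varies outside $\Omega_S$;
\item[(ii)] $x_0=x$ is supported in $\Omega$, and $n$ varies subject to $\|n\|_\Omega=0$.
\end{enumerate}
\end{proposition}

The regression (\ref{eqn:masked}) reads $y$ on $\Omega_S$. Those values depend on $n$ in $\Omega_S$ and on $x_0$ in $\Omega_{SS}$, and erasing a feature from $x$ does not erase its blur from $y$. The argument in \cite[Appendix A]{KBF} loses this contribution when it replaces $\tilde x$ by $x$, and again when it controls $\|(x_0-x)\star k\|_{\Omega_S}$ by $\epsilon$.

\section{The Corrected Bound}

We allow an arbitrary image estimate $z$ and an arbitrary window $W$ in the data term. The following result is proved in Appendix \ref{app:main}.

\begin{proposition}\label{prop:main}
Let $W\supseteq\Omega$, let $z$ be a signal with $\|z-x_0\|_{W_S}\le\eta$, and suppose that $\sigma:=\sqrt\delta-\sqrt m\,\eta>0$. Then for every $\lambda\ge0$ the cost
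\begin{equation}
\|y-z\star k\|_W^2+\lambda\|k\|^2 \label{eqn:cost}
\end{equation}
has a unique minimizer $\kh$ among kernels with sum $1$, and
\begin{equation}
\|\kh-k_0\|\ \le\ \frac{\eta\,\|k_0\|_1+\|n\|_W}{\sigma}+\frac{\lambda}{\sigma^2+\lambda}\,\|k_0\| . \label{eqn:main}
\end{equation}
\end{proposition}

The image energy $\gamma$ does not occur in (\ref{eqn:main}). In \cite{KBF} it enters through the cross terms of the normal equations, which we never expand. To return to the form (\ref{eqn:claim}) we only have to weaken (\ref{eqn:main}), as is done in Appendix \ref{app:rates}. Let
\[
\tau=\|x_0\|_{\Omega_{SS}\setminus\Omega}
\]
measure the part of the sharp image that lies in the collar around $\Omega$.

\begin{corollary}\label{cor:rates}
Let $\delta>0$, and consider either of the following cases:
\begin{enumerate}
\item[(a)] $\kh$ is the original estimator (\ref{eqn:masked}), $\eta=\sqrt{\epsilon^2+\tau^2}$ and $W=\Omega_S$;
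\item[(b)] $\kh$ minimizes $\|y-x\star k\|_\Omega^2+\lambda\|k\|^2$ among kernels with sum $1$, $\eta=\epsilon$ and $W=\Omega$.
\end{enumerate}
If $\sqrt{8m}\,\eta\gamma\delta^{-1}\le1$, then $\kh$ is unique and
\begin{equation}
\|\kh-k_0\|\le\Big(\sqrt{8m}\,\frac{\eta\gamma}{\delta}+\frac{4\lambda}{\delta}\Big)\|k_0\|+\sqrt8\,\frac{\gamma}{\delta}\,\|n\|_W . \label{eqn:rates}
\end{equation}
\end{corollary}

Case (b) has the form (\ref{eqn:claim}) with $\epsilon$, $\gamma$, $\delta$ and $\|n\|_\Omega$ exactly as in the original statement, and it asks nothing of $x_0$ outside $\Omega_S$. Case (a) keeps the original estimator. When the selected features are isolated, in the sense that $\tau=0$, it gives the form (\ref{eqn:claim}) with the noise measured on $\Omega_S$. By Proposition \ref{prop:false}, one can neither delete $\tau$ from case (a) nor measure the noise there on $\Omega$ alone.

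The smallness hypothesis excludes only situations in which the first term of (\ref{eqn:rates}) already exceeds $\|k_0\|$. A hypothesis of this kind is implicit in \cite{KBF}, where a Neumann series must converge. That series also requires $\lambda$ to be small, which we do not.

\section{Sharpness}

In the examples of this section $\Omega=K$ and $\tau=0$, and the conclusions apply to both estimators of Corollary \ref{cor:rates}. We write $P$ for the orthogonal projection of signals onto $V$.

\subsection{The Three Error Terms}
Let $x_0=ae_0$ and $x=be_0$ with $a,b>0$, so that $\delta=a^2$, $\gamma=a$ and $\epsilon=|a-b|$. For $g\in V$, the cost of $u+g$ is $\|P(ak_0+n)-bg\|^2+\lambda\|g\|^2$ plus a constant. Minimizing it, and using $k_0=u+Pk_0$, we find
\[
\kh-k_0=\frac{\big(b(a-b)-\lambda\big)Pk_0+b\,Pn}{b^2+\lambda}.
\]
Take $k_0=e_0$, so that $\|k_0\|=\|k_0\|_1=1$ and $\|Pk_0\|=\theta:=\sqrt{1-1/m}$.
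\begin{itemize}
\item If $b=a$, $\lambda=0$ and $n\in V$, the error is $\|n\|/\sqrt\delta$, and (\ref{eqn:main}) is an equality.
\item If $b=a$ and $n=0$, the error is $\theta\lambda/(\delta+\lambda)$, which is $\theta$ times the bound (\ref{eqn:main}). Letting $\lambda\to0$ shows that the constant multiplying $\lambda$ in (\ref{eqn:claim}) must be at least $\theta/\delta$.
\item If $b<a$, $n=0$ and $\lambda=0$, the error is $\theta\epsilon/(\sqrt\delta-\epsilon)$. Its ratio to the bound (\ref{eqn:main}) tends to $\theta$ as $\epsilon\to0$. As $b\to0$ the error diverges although $\epsilon\gamma\delta^{-1}<1$, so the smallness hypothesis cannot be omitted.
\end{itemize}

\subsection{Kernel Size}
Let $d=1$, $K=\{-S,\dots,S\}$, $x_0=e_0$, $k_0=u$, $n=0$ and $\lambda=0$. Take $x=e_0+tf$ with $f=e_1+\dots+e_S$ and $t>0$, so that $\delta=\gamma=1$ and $\epsilon=t\sqrt S$. The error $h=\kh-k_0$ satisfies
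\[
\langle x\star h,x\star g\rangle_W=-t\,\langle f\star u,x\star g\rangle_W\qquad\text{for all } g\in V,
\]
and hence $h=-tP(f\star u)+O(t^2)$ as $t\to0$. On $\{-S,\dots,0\}$ the signal $f\star u$ takes the values $0,1/m,\dots,S/m$. Their squared distance from the constants gives
\[
\|P(f\star u)\|^2\ge\frac{S(S+1)(S+2)}{12m^2}\ge\frac S{48}.
\]
For small $t$ we obtain $\|h\|\ge\epsilon/7=(\sqrt m/7)\,\epsilon\gamma\delta^{-1}\|k_0\|$. The factor $\sqrt m$ in (\ref{eqn:rates}) therefore has the right order.

\section{Discussion}

The qualitative conclusion of \cite{KBF} survives for isolated features: a sufficiently accurate estimate of them, with $\delta>0$, determines the kernel stably. Texture outside $\Omega_{SS}$ has no effect on the estimator (\ref{eqn:masked}), whereas texture in the collar can bias it by an arbitrary amount. Masking the residual removes this source of bias.

Practical methods also require kernels to be non-negative. If $k_0\ge0$ and this constraint is added to the minimization, then (\ref{eqn:key}) below holds with $\le$ in place of $=$, which is all that the proof uses. In that setting the smallness hypothesis of Corollary \ref{cor:rates} can be dropped, at the price of uniqueness and of replacing $\sqrt{8m}$ by $4m$ in (\ref{eqn:rates}). Indeed, when the hypothesis fails, every minimizer satisfies $\|\kh-k_0\|\le\sqrt2\le\sqrt{2m}\,\|k_0\|\le4m\,\eta\gamma\delta^{-1}\|k_0\|$.

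All of these results concern a single kernel update. They do not show that an alternating scheme ever produces an image estimate that is accurate enough.

\appendix

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

For $g\in V$, the definition of $\delta$ and (\ref{eqn:young}) give
\[
\|z\star g\|_W\ \ge\ \|x_0\star g\|_W-\|(x_0-z)\star g\|_W\ \ge\ \sigma\|g\| .
\]
The quadratic part of the cost (\ref{eqn:cost}) is thus positive definite on $V$, so there is a unique minimizer $\kh=k_0+h$ with $h\in V$. We may assume $h\ne0$, and we put $s=\|z\star h\|_W/\|h\|\ge\sigma$.

Let $r=y-z\star k_0=(x_0-z)\star k_0+n$. The cost of $k_0+th$ is $\|r-t\,z\star h\|_W^2+\lambda\|k_0+th\|^2$. Its derivative vanishes at $t=1$, that is,
\begin{equation}
(s^2+\lambda)\|h\|^2=\langle r,z\star h\rangle_W-\lambda\langle k_0,h\rangle . \label{eqn:key}
\end{equation}
By the Cauchy--Schwarz inequality,
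\[
\|h\|\ \le\ \frac{s\|r\|_W+\lambda\|k_0\|}{s^2+\lambda}\ \le\ \frac{\|r\|_W}{\sigma}+\frac{\lambda}{\sigma^2+\lambda}\,\|k_0\| ,
\]
and $\|r\|_W\le\eta\|k_0\|_1+\|n\|_W$ by (\ref{eqn:young}). \hfill$\square$

\section{Proof of Corollary \ref{cor:rates}}\label{app:rates}

In case (b), take $z=x$. In case (a), take $z=\tilde x$. Since $\tilde x\star k$ vanishes outside $\Omega_S$, the costs (\ref{eqn:masked}) and (\ref{eqn:cost}) differ by a constant, and $\|\tilde x-x_0\|_{\Omega_{SS}}^2=\|x-x_0\|_\Omega^2+\tau^2\le\eta^2$.

Applying (\ref{eqn:young}) on $\Omega$ to $x_0$ and the unit vector $(e_0-e_i)/\sqrt2\in V$, for any nonzero $i\in K$, gives $\sqrt\delta\le\sqrt2\,\gamma$. The hypothesis then yields $\sqrt m\,\eta\le\delta/(\sqrt8\,\gamma)\le\sqrt\delta/2$. Hence $\sigma\ge\sqrt\delta/2$, so that $\sigma^{-2}\le4/\delta$ and $\sigma^{-1}\le\sqrt8\,\gamma/\delta$. Substituting these bounds and $\|k_0\|_1\le\sqrt m\,\|k_0\|$ into (\ref{eqn:main}) gives (\ref{eqn:rates}). \hfill$\square$

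\section{Proof of Proposition \ref{prop:false}}\label{app:false}

Let $q$ be a point of $K$ of largest Euclidean length $\rho>0$. For (i), take
\[
\Omega=K,\qquad k_0=u,\qquad x=\tilde x=e_0+e_q,\qquad x_0=x+t\,e_{3q},\qquad n=0 .
\]
Points of $\Omega_S=K+K$ have Euclidean length at most $2\rho$. Points of $3q+K$ have length at least $2\rho$, with equality only at $2q$. Therefore $3q\notin\Omega_S$, and $3q+K$ misses $\Omega$ and meets $\Omega_S$ exactly at $2q$. In particular $x_0=x$ on $\Omega_S$, so $\epsilon=0$, $\gamma=\sqrt2$, and $\delta$ does not depend on $t$.

To see that $\delta>0$, let $g$ be a nonzero kernel, and let $j$ minimize $\langle j,q\rangle$ over its support. Then $j\in\Omega$ and $(x_0\star g)(j)=g(j)+g(j-q)=g(j)\ne0$.

Now let $g\in V$. The signal $x\star g$ is supported in $\Omega_S$ and equals $g(q)$ at $2q$. On $\Omega_S$, the residual $y-x\star u=t\,e_{3q}\star u$ equals $(t/m)e_{2q}$. Since $u\perp V$, the cost of $u+g$ in (\ref{eqn:masked}) is a constant plus
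\[
\|x\star g\|^2+\lambda\|g\|^2-\frac{2t}{m}\,g(q).
\]
The quadratic part is positive definite and independent of $t$, and the functional $g\mapsto g(q)$ is nonzero on $V$. It follows that $\kh-k_0=tv$ for a fixed $v\ne0$, which is unbounded in $t$.

For (ii), take instead $x_0=x$ and $n=t\,e_{3q}\star u$. This changes none of $y$, $\kh$, $\epsilon$, $\gamma$ and $\delta$, and $\|n\|_\Omega=0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Cho09} Cho, S., Lee, S.: Fast motion deblurring. ACM Trans. Graph. \textbf{28}(5) (2009)

\bibitem{Xu10} Xu, L., Jia, J.: Two-phase kernel estimation for robust motion deblurring. In: ECCV (2010) 157--170

\bibitem{KBF} Krishnan, D., Bruna, J., Fergus, R.: Blind deconvolution with non-local sparsity reweighting. arXiv:1311.4029 (2013; version of June 2014)

\bibitem{Ciarlet} Ciarlet, P.G.: The Finite Element Method for Elliptic Problems. North-Holland (1978)

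\bibitem{Wedin} Wedin, P.-\AA.: Perturbation theory for pseudo-inverses. BIT \textbf{13} (1973) 217--232

\bibitem{Elden} Eld\'en, L.: Perturbation theory for the least squares problem with linear equality constraints. SIAM J. Numer. Anal. \textbf{17} (1980) 338--350

\bibitem{Shan08} Shan, Q., Jia, J., Agarwala, A.: High-quality motion deblurring from a single image. ACM Trans. Graph. \textbf{27}(3) (2008)

\bibitem{SiYao} Si-Yao, L., Ren, D., Yin, Q.: Understanding kernel size in blind deconvolution. arXiv:1706.01797 (2017)

\bibitem{Liu} Liu, G., Chang, S., Ma, Y.: Blind image deblurring by spectral properties of convolution operators. arXiv:1209.2082 (2012)

\bibitem{Joshi} Joshi, N., Szeliski, R., Kriegman, D.J.: PSF estimation using sharp edge prediction. In: CVPR (2008)

\bibitem{Almeida} Almeida, M.S.C., Figueiredo, M.A.T.: Deconvolving images with unknown boundaries using the alternating direction method of multipliers. arXiv:1210.2687 (2012)

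\end{thebibliography}
\end{document}
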